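# Analyzing the Hysteresis of FIFO Caches under High-Volume Shot-Noise Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work analyses a large FIFO (First In First Out) cache under shot-noise traffic, in which contents keep entering the catalogue and are requested for a limited time. We treat a high-volume regime. Up to a small fraction of exceptions, the traffic consists of densely requested contents with similar lifetimes and of a background of short-lived or one-time contents. The cache is larger than the set of live popular contents.

We prove that the miss rate is in general not determined by the current traffic and the cache size. When the lifetimes of popular contents are nearly equal, there can be arbitrarily many operating states, whose miss rates differ by an arbitrarily large factor. Each lasts for a time exponential in the cache size. For slowly varying load, we find the exact thresholds at which the cache changes state. Hence Che's approximation, which is asymptotically exact for LRU, cannot predict the performance of FIFO without the history of the load. Two states can still coexist when lifetimes are spread by ±15%.

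## I. Introduction

Caches are dimensioned on the premise that a traffic pattern and a cache size determine a miss rate. The usual tool for computing it is the approximation of Fagin and of Che et al. [1], [2]. It replaces the cache by a timer, whose value is chosen so that the mean occupancy equals the capacity.

Real contents are popular only for a while. Ahmed et al. [3] captured this with what is now called the Shot Noise Model (SNM), see also [4], and extended Che's approximation to it for the LRU (Least Recently Used) policy. Leonardi and Torrisi [5] justified that extension for large caches, and Olmos et al. [6] computed its error.

Much less is known about FIFO, although FIFO queues are the building block of recent cache designs [7]. Under static popularity, its stationary distribution [8] and fluid limit [9] are known. Timer approximations exist for renewal traffic [10] and have recently been extended to CLOCK [11]. Under the SNM, however, Garetto et al. [12] found policies other than LRU so hard to analyse that they changed the traffic model. Olmos et al. [6] left FIFO open, noting that its evictions are driven by the misses of the other contents.

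We show that this feedback changes the nature of the answer. Consider densely requested contents of nearly equal lifetime, mixed with one-time contents. Let $aC$ and $bC$ be the numbers of each kind that appear per lifetime, where $C$ is the cache size, $0<a<1$ and $b>0$. For **every** integer $k$ with
$$\frac{b}{1-a}<k<\frac{1+b}{1-a},$$
a large FIFO cache has a state in which nearly all popular contents are fetched $k$ times, and this state lasts for a time exponential in $C$. When the load varies slowly, $k$ does not move until one end of this interval pushes it. LRU, on the same traffic, fetches nearly every content once.

Two kinds of earlier work come closest. First, FIFO is known to depend on its initial state for worst-case request sequences [13], and some networks of FIFO caches are not ergodic [14]. Second, metastable failures [15] and cache hysteresis [16], [17] arise in serving systems, where misses slow down a server and thereby alter the requests. Here there is a single cache, and the requests are random and unaffected by it. To our knowledge, multiple long-lived states have not been established in this setting before.

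## II. FIFO under non-stationary conditions

We first describe the traffic (Sec. II-A) and prove the main theorem (Sec. II-B). We then derive the switching law for nearly equal lifetimes (Sec. II-C) and study a short burst (Sec. II-D).

### A. A high-volume traffic model

In the SNM [3], contents are published according to a Poisson process. A content published at time $\tau$ is requested according to a Poisson process of intensity $V\lambda(t-\tau)$, where $V$ is a random volume and $\lambda$ is a profile of unit integral. We isolate the few properties that we need, and verify them for the SNM in Sec. IV.

We identify a content with its finite, non-empty set of request times. We assume that contents form a Poisson process and that no two requests are simultaneous. A content is *born* at its first request and is *alive* until its last one. The time between the two is its *span*.

Fix $\sigma,w\in[0,1/2)$ and $\varepsilon>0$. A content is

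- *short* if its span is at most $\sigma$;
- *long* if its span lies in $[1-w,1+w]$ and its successive requests are at most $\varepsilon$ apart;
- *irregular* otherwise.

The traffic is *regular with load* $(a(t),b(t))$ if the following hold for every $t\ge0$ and every interval $I=(t,t+u]$ with $u\le1$.

**(A1)** The mean numbers of long and of short contents born in $I$ are within $\varepsilon C$ of $C\int_I a$ and $C\int_I b$, respectively.

**(A2)** The mean number of long contents alive at $t$ is within $\varepsilon C$ of $Ca(t)$.

**(A3)** The mean number of irregular contents requested in $I$ is at most $\varepsilon C$.

Condition (A2) expresses that the unit of time is the mean span of long contents. The load is *slow* if $a$ and $b$ vary by at most $\varepsilon$ over any unit interval.

The cache holds $C$ contents. A miss inserts the requested content and, if the cache is full, evicts the one inserted earliest. A hit changes nothing. At time $0$ the cache holds an arbitrary list of contents that are already born. For a window length $R$, the normalised *miss rate* is
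$$m(t)=\frac{\text{number of misses in }(t,t+R]}{RC}.$$
At a given request rate, it is proportional to the miss probability.

Che's approximation for FIFO [10] lets each inserted content stay for a fixed time $T$, and equates $C$ with $T$ times the rate of insertions. For negligible $w$ and $\varepsilon$, and $T>\sigma$, this gives
$$T\big(b+a\lceil 1/T\rceil\big)=1. \tag{1}$$
Away from the jumps of the ceiling, the solutions are $T=1/(b+ka)$, with $k$ in
$$\mathcal K(a,b)=\{k\ge1:\ k-1<b+ka<k\}. \tag{2}$$
These are the integers displayed in the Introduction. The approximation does not say whether the cache can stay near these solutions, nor which one it selects.

### B. Cache miss rate

For a margin $\theta\in(0,1/2)$, we consider loads that satisfy at all times
$$a\ge\theta,\qquad \theta\le b\le 1/\theta,\qquad a+(a+2b)\sigma\le1-\theta, \tag{3}$$
and we define the following functions of the load:
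$$T^-=\frac{1-a}{a+b},\qquad T^+=\frac{1-a}{b},\qquad q=\frac{b}{a+b}.$$

We say that a statement holds *persistently* if there is $\eta>0$ such that, for all large $C$, with probability at least $1-e^{-\eta C}$, it holds for every initial state and all the indicated times up to $e^{\eta C}$.

**Theorem 1.** *For every $\theta\in(0,1/2)$ there is $R$ such that the following is true for all sufficiently small $\varepsilon$. Let a FIFO cache receive regular traffic whose load is slow and satisfies (3). Then, persistently for $R\le s\le t$, we have $m(t)\ge a(t)+b(t)-\theta$, and for every integer $k\ge1$:*

*(i) if $kT^+\le1-w-\theta$ at time $s$, and $q^k(1-kT^-)\ge w+\theta$ throughout $[s,t]$, then*
$$m(t)\ge b(t)+(k+1)a(t)-\theta;$$

*(ii) if $kT^-\ge1+w+\theta$ at time $s$, and $q^k(kT^+-1)\ge w+\theta$ throughout $[s,t]$, then*
$$m(t)\le b(t)+ka(t)+\theta.$$

In each part, the first condition drives the cache into a state and the second keeps it there. The two "keeping" conditions can hold at the same load, which is the source of hysteresis.

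*Proof.* Constants in $O(\cdot)$ depend only on $\theta$. Put $\rho=\varepsilon^{1/4}$. We fix $R$ in Step 7 in terms of $\theta$ alone. We then take $\varepsilon$ small, with $R\varepsilon\le\rho$, and $C\ge1/\varepsilon$. By (3), $\theta^2\le T^+\le1/\theta$ and $q\le1/(1+\theta^2)$, so the hypotheses of either part force $k=O(1)$.

By the Appendix, with probability at least $1-e^{-\eta C}$ the *actual* counts satisfy (A1)–(A3) up to time $2e^{\eta C}$, with $O(\varepsilon)$ in place of $\varepsilon$. We work on this event, and the rest of the proof is deterministic.

These estimates extend by addition to intervals of length $O(1)$. Within such an interval, the load may be evaluated at any point at a cost $O(\varepsilon)$. Steps 1–5 involve only intervals of this length, so they apply after an initial period of length $O(1)$.

*Step 1: Turns.* Let $t_j$ be the time of the $j$-th miss. The content inserted at miss $j$ is evicted at miss $j+C$. After miss $j\ge C$, the cache therefore holds exactly the contents inserted at misses $j-C+1,\dots,j$. Define the duration of the last *turn* of the queue, and of the last $k$ turns, by
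$$T_j=t_j-t_{j-C},\qquad S_j^k=t_j-t_{j-kC}=\sum_{r=0}^{k-1}T_{j-rC}.$$
Every birth is a miss and $a+b\ge2\theta$. Hence
$$t_{j+n}-t_j=O(n/C+\varepsilon)\qquad\text{for } n=O(C). \tag{4}$$

*Step 2: A lower bound on turns.* Let $h_jC$ be the number of long contents cached after miss $j$. Each of the $C$ cached contents was requested in $(t_{j-C},t_j]$. A long one was thus alive at $t_{j-C}$ or born in this interval, so
$$h_j\le a(1+T_j)+O(\varepsilon).$$
A short one was born after $t_{j-C}-\sigma$. Therefore
$$1\le a(1+T_j)+b(\sigma+T_j)+O(\varepsilon).$$
By (3), this yields
$$T_j\ge\sigma+\frac{\theta}{a+b}-O(\varepsilon)\ge\sigma+\frac{\theta^2}{3}. \tag{5}$$

In particular, an interval of length $O(1)$ contains $O(C)$ misses. Moreover, a short content is fetched only at birth. The short contents in the cache are then precisely those born during the last turn, and so
$$bT_j+h_j=1+O(\varepsilon). \tag{6}$$
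Combining (6) with the bound on $h_j$, we obtain
$$T_j\ge T^--O(\varepsilon). \tag{7}$$

*Step 3: An upper bound on turns.* Call a long content *waiting* if it is alive but not cached, and let $P(x)$ be the number waiting at time $x$. We claim that
$$P(x)=O(\sqrt\varepsilon)\,C. \tag{8}$$

The count $P$ can increase only at a miss, and only by one. It does not increase if the miss is caused by a waiting content. Every other miss is a birth or is caused by an irregular content. By (5), an irregular content misses at most once in an interval of length $\sqrt\varepsilon$. Thus
$$P(y)\ge P(x)-O(\sqrt\varepsilon)C\qquad\text{for } y\in[x-\sqrt\varepsilon,x].$$

Each content waiting at $y$ causes a miss in $(y,y+\varepsilon]$. Hence $[x-\sqrt\varepsilon,x]$ contains at least $\lfloor\varepsilon^{-1/2}\rfloor\,(P(x)-O(\sqrt\varepsilon)C)$ misses. By (5) it contains at most $C$, which proves (8).

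It follows that $h_j\ge a-O(\sqrt\varepsilon)$, and (6) gives
$$T_j\le T^++O(\sqrt\varepsilon). \tag{9}$$

*Step 4: Most evicted contents return quickly.* Define the *lag* of a long content as the number of misses immediately after which it is waiting. Consider the long contents born in an interval of length $O(1)$. They are alive during a total of $O(C)$ misses, so by (8) their lags sum to $O(\sqrt\varepsilon)C^2$. All but $O(\rho)C$ of them therefore have lag at most $\rho C$. We call these *punctual*.

Suppose that a punctual content is born at miss $i$ and fetched for the $r$-th time at miss $i_r$. Between its $r$-th and $(r+1)$-th fetches it accumulates lag $i_{r+1}-i_r-C$. Therefore
$$i+(r-1)C\le i_r\le i+(r-1)C+\rho C. \tag{10}$$

*Step 5: Two occupancy inequalities.* We claim:

- If $S^k_n\le1-w-\theta/4$ for all $n\in(j-kC,j]$, then
$$bT_j+aS_j^{k+1}\le1+O(\rho). \tag{11}$$
- If $S^k_n\ge1+w+\theta/4$ for all $n\in(j-C,j]$, then
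$$bT_j+aS_j^{k}\ge1-O(\rho). \tag{12}$$

For (11), take a punctual content born at a miss $i\in(j-(k+1)C,j]$. Suppose that after miss $j$ it is neither cached nor waiting. Then its final fetch, say the $r$-th, satisfies $i_r+C\le j$, and all its requests precede $t_{i_r+C}$.

By (10), $i+rC\le j$. Thus $r\le k$ and $i+rC\in(j-kC,j]$. By (10) and (4), the span of the content is at most
$$t_{i+rC}-t_i+O(\rho)\le S^k_{i+rC}+O(\rho)<1-w,$$
which is impossible. So every such content is cached or waiting. By (8) and Step 4, $h_j\ge aS_j^{k+1}-O(\rho)$, and (6) gives (11).

For (12), take a punctual content cached after miss $j$, whose latest fetch is $i_r\in(j-C,j]$. If $r\ge k+1$, then by (10) its span is at least $S^k_{i_r}>1+w$, which is impossible. Hence $r\le k$, and by (10) the content was born after miss $j-kC-\rho C$. This gives $h_j\le aS_j^k+O(\rho)$, and (6) gives (12).

*Step 6: The hypotheses of Step 5 reproduce themselves.* The point of this step is that the errors do not accumulate over time.

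Consider part (i). Let $R_0=O(1)$ be such that any interval of length $R_0$ contains at least $2kC$ misses. We prove by induction on $j$ that
$$S_j^k\le1-w-\theta/2\qquad\text{whenever } s-R_0\le t_j\le t+R. \tag{13}$$
For $t_j\le s$, this follows from (9) and the hypothesis at time $s$.

Let $t_j>s$. By (4) and the induction hypothesis,
$$S_j^k\le S_{j-1}^k+O(\varepsilon)\le1-w-\theta/4.$$
So (11) holds at each of the indices $j_r=j-(k-r)C$, for $1\le r\le k$. Evaluate the load at $t_j$, and set
$$G_r=1-(T_{j_1}+\dots+T_{j_r})-(k-r)T^-,\qquad 0\le r\le k.$$
Then $G_0=1-kT^-$, $G_k=1-S_j^k$, and $T_{j_r}=T^-+G_{r-1}-G_r$.

The sum $S^{k+1}_{j_r}$ consists of $T_{j_1},\dots,T_{j_r}$ and $k+1-r$ earlier turns. By (7), it is at least $1-G_r+T^--O(\varepsilon)$. Substituting in (11),
$$b(T^-+G_{r-1}-G_r)+a(1-G_r+T^-)\le1+O(\rho).$$
Since $(a+b)T^-+a=1$, this reduces to
$$G_r\ge qG_{r-1}-O(\rho). \tag{14}$$
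Iterating $k$ times,
$$1-S_j^k\ge q^k(1-kT^-)-O(\rho)\ge w+\theta-O(\rho).$$
If $t_j>t$, we have also used that the load changes by $O(\rho)$ over $[t,t+R]$. This proves (13).

For part (ii), we prove $S_j^k\ge1+w+\theta/2$ over the same range. For $t_j\le s$ it follows from (7). For $t_j>s$, (4) gives $S_j^k\ge S_{j-1}^k-O(\varepsilon)$, so (12) holds at every $j_r$. Now set
$$G_r=T_{j_1}+\dots+T_{j_r}+(k-r)T^+-1.$$
Then $T_{j_r}=T^+-G_{r-1}+G_r$, and (9) gives $S^k_{j_r}\le1+G_r+O(\sqrt\varepsilon)$. Substituting in (12),
$$b(T^+-G_{r-1}+G_r)+a(1+G_r)\ge1-O(\rho).$$
Since $bT^++a=1$, this is again (14). Therefore
$$S_j^k-1\ge q^k(kT^+-1)-O(\rho)\ge w+\theta/2,$$
which closes the induction.

*Step 7: The miss rate.* By Steps 5 and 6, every miss in $(t,t+R]$ satisfies (11) in case (i), and (12) in case (ii). Let $j$ be the first such miss, and let $N$ be the largest integer with $t_{j+NC}\le t+R$. The window contains between $NC$ and $(N+1)C$ misses. For $0\le r\le k$, (4) gives
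$$\sum_{n=1}^NT_{j+(n-r)C}=R+O(1),$$
with a constant independent of $R$.

Summing (11) over the indices $j+C,\dots,j+NC$, we obtain
$$m(t)\ge b+(k+1)a-O(1/R+\rho).$$
Summing (12) instead, we obtain
$$m(t)\le b+ka+O(1/R+\rho).$$
Counting births gives $m(t)\ge a+b-O(\rho)$ in all cases.

Finally, choose $R$ larger than $R_0$ plus the initial period, and so large that the terms $O(1/R)$ are below $\theta/2$. Taking $\varepsilon$ small completes the proof. ∎

The mechanism can be read from (11). A content that is fetched again shortly before its last request holds a slot for one more whole turn. These useless copies shorten the turn, and the shorter turn causes the extra fetches.

### C. Equal-lifetime regime

As $w\to0$, the conditions of Theorem 1 become linear in the load.

**Corollary 1.** *Fix $\theta$. If $w$ is sufficiently small, Theorem 1 remains true when the hypotheses of its two parts are replaced by:*

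*(i′) $b+ka\ge k+\theta$ at time $s$, and $b+(k+1)a\ge k+\theta$ throughout $[s,t]$;*

*(ii′) $b+(k+1)a\le k-\theta$ at time $s$, and $b+ka\le k-\theta$ throughout $[s,t]$.*

*Proof.* Let $k_0=\lceil3/\theta^2\rceil$. By (3), condition (i′) never holds for $k\ge k_0$, while (ii′) always holds for $k=k_0$. It thus suffices to treat $k\le k_0$. We have
$$1-kT^+=\frac{b+ka-k}{b},\qquad 1-kT^-=\frac{b+(k+1)a-k}{a+b},$$
together with $a+b\le2/\theta$ and $q\ge\theta/2$. Apply Theorem 1 with margin $\theta'=(\theta/2)^{k_0+2}$ and $w\le\theta'$. ∎

The two parts match, so the thresholds are exact up to the arbitrary margin $\theta$. The cache moves from $k$ to $k+1$ fetches per content when $b+ka$ rises above $k$. It moves back only when $b+(k+1)a$ falls below $k$. In between, it stays on the side to which it was last driven.

Taking $s=t$ shows that, away from the thresholds, the miss rate lies between the smallest and the largest value predicted by (2), up to $\theta$. So Che's approximation is correct in this regime when $\mathcal K(a,b)$ has a single element. This never happens for $a>1/2$, because $\mathcal K(a,b)$ consists of the integers in an open interval of length $1/(1-a)$. We now show that every element occurs.

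**Corollary 2.** *Fix $a\in(0,1)$, $b>0$ and $\delta>0$, and let $\sigma,w,\varepsilon$ be sufficiently small. There are $R$ and $t_0$, independent of $C$, with the following property. For each $k\in\mathcal K(a,b)$ there is a slow load, equal to $(a,b)$ from time $t_0$ on, such that under regular traffic with this load,*
$$|m(t)-(b+ka)|\le\delta\qquad\text{persistently for } t\ge t_0 .$$
*For each of these loads, an LRU cache of the same size satisfies $|m(t)-(b+a)|\le\delta$ persistently for $t\ge t_0$.*

*Proof.* We use the load $u(t)\cdot(a,b)$. Choose $u_0\in(0,1)$ with $u_0(b+2a)<1$. If $k=1$, put $u^*=1$. Otherwise choose $u^*$ with
$$\max\Big\{1,\frac{k-1}{b+(k-1)a}\Big\}<u^*<\frac{k}{b+ka}. \tag{15}$$
This interval is non-empty because $b>0$ and $b+ka<k$. Note that $u^*a<1$.

Let $u$ equal $u_0$ up to time $R$, rise slowly to $u^*$, return slowly to $1$, and stay there. Choose $\theta\le\delta$ and $\sigma$ so small that (3) holds along these paths and the strict inequalities below hold with margin $\theta$.

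At time $R$ we have $u_0(b+(k+1)a)<k$, and $u(t)(b+ka)<k$ at all times. So (ii′) gives the upper bound.

For $k\ge2$, we have $u^*(b+(k-1)a)>k-1$ at the peak, and $u(t)(b+ka)>k-1$ from then on. So (i′), applied with $k-1$, gives the lower bound. For $k=1$ the lower bound holds unconditionally.

LRU evicts a content only after $C$ other contents have been requested since its latest request. The count leading to (5) shows that this takes time at least $\sigma+\theta^2/3>\max\{\sigma,\varepsilon\}$. Hence short and long contents miss only at birth. Irregular contents add $O(\varepsilon)C$ misses per unit time. ∎

Suppose that $a+b<1$. Then $\mathcal K(a,b)$ contains $1,\dots,\lfloor1/(1-a)\rfloor$. In the first state, FIFO incurs almost only the unavoidable first misses. In the last, as $b\to0$, it misses $\lfloor1/(1-a)\rfloor$ times as often. Both this factor and the number of states are unbounded as $a\to1$.

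Sleator and Tarjan [18] showed that, on any request sequence, FIFO with $C$ slots misses at most $C/(C-h+1)$ times as often as any policy with $h\le C$ slots, up to an additive constant. Our factor is, up to rounding, the value of this worst-case bound at $h=aC$, the number of live long contents.

### D. Short-burst regime

The load need not change slowly to cause lasting damage. A burst of short contents lasting two lifetimes can be enough.

**Corollary 3.** *Let $a>0$ and $0<b<b'$ satisfy $a+(a+2b')\sigma<1$ and*
$$\frac{1-a}{b'}<1-w,\qquad \frac1{a+b}\Big(1-\frac{a(1-a)}{a+b'}\Big)<1-w. \tag{16}$$
*For every $\delta>0$ there is $R$ such that the following is true for all sufficiently small $\varepsilon$. Let the traffic be regular, with load $(a,b')$ during $[s,s+2]$ for some $s\ge R$, and $(a,b)$ at all other times. Then $m(t)\ge b+2a-\delta$ persistently for $t\ge s+2$.*

*Proof.* Choose $\theta\le\delta$ such that both loads satisfy (3) and (16) holds with margin $\theta$. The only change to the counts in the proof of Theorem 1 concerns short births. In an interval $I$, their number now lies between $Cb|I|$ and $Cb'|I|$, up to $O(\varepsilon)C$. Step 2 therefore gives (5), together with
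$$T_j\ge\frac{1-a}{a+b'}-O(\varepsilon),\qquad bT_j+h_j\le1+O(\varepsilon). \tag{17}$$
The proofs of (8), (10) and (11) are unchanged.

Let $t_j\in[s+1,s+2]$. The cache holds at least $C(b'\min\{T_j,1\}-O(\varepsilon))$ short contents and at least $C(a-O(\sqrt\varepsilon))$ long ones. The first inequality of (16) then gives $T_j\le1-w-\theta/2$.

We extend this bound to later misses by induction. If $t_j>s+2$, then (4) gives $T_j\le1-w-\theta/4$, so $t_{j-C}>s+1$. Thus (11) applies with $k=1$:
$$(a+b)T_j+aT_{j-C}\le1+O(\rho).$$
By (17) and the second inequality of (16), $T_j\le1-w-\theta+O(\rho)$. This closes the induction, and Step 7 gives the claim. ∎

The initial state is arbitrary, so the corollary applies in particular to a cache previously brought to the state $k=1$.

## III. Numerical examples

The values in this section are evaluated from the formulas above. They are limits for small $\varepsilon$ and large $C$, not simulation results.

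*Many states.* Take $a=0.9$ and $b=0.05$, with $\sigma$ and $w$ small. Then $\mathcal K=\{1,\dots,10\}$. Table I, obtained from (15), lists the state reached from light load after a temporary peak. A peak about 10% above the final load multiplies the subsequent miss rate by more than nine.

| Peak load / final load | 1.05 | 1.07 | 1.085 | 1.097 | 1.1045 |
|---|---|---|---|---|---|
| State $k$ | 1 | 2 | 3 | 5 | 10 |
| FIFO miss rate | 0.95 | 1.85 | 2.75 | 4.55 | 9.05 |
| LRU miss rate | 0.95 | 0.95 | 0.95 | 0.95 | 0.95 |

*Table I. Miss rates at the same final load, for different past peaks.*

*Unequal lifetimes.* Take $w=0.15$, $\sigma=0.2$ and the load $u\cdot(0.5,0.35)$, with $0.6\le u\le1.3$. Then (3) holds for small $\theta$, and $q=7/17$.

- At $u=0.6$ we have $T^-\approx1.37>1+w$. For $u\le1$ we have $q(T^+-1)\ge3/17>w$. Raising $u$ from $0.6$ to $1$ thus gives miss rate $0.85$.
- At $u=1.3$ we have $T^+\approx0.77<1-w$. For $u\ge1$ we have $q(1-T^-)\ge49/289>w$. Lowering $u$ from $1.3$ to $1$ thus gives miss rate at least $1.35$. Part (ii) with $k=2$ and $s=t$ gives the matching upper bound.

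*A burst.* For the same final load, with $w=0.05$ and $\sigma=0.2$, Corollary 3 applies with $b'=0.6$. The left-hand sides of (16) are about $0.83$ and $0.91$.

*Moderate volumes.* Che's equation already has several solutions at small volumes. Take the uniform profile on $[0,1]$, volume $V=20$ and a background of one-time contents. For a timer $T\in[1/2,1]$, the mean number of fetches of a popular content is
$$n(T)=1-e^{-V}+\Pr\{\text{Poisson}(V(1-T))\ge2\},$$
and $n(T)=n(1)$ for $T>1$. The normalised occupancy $T(0.35+0.5\,n(T))$ is about $0.67$, $1.04$ and $0.85$ at $T=0.5$, $0.8$ and $1$, and it tends to infinity with $T$. It therefore equals $1$ at least three times. Our constants are too crude to prove persistence at this volume.

## IV. Application to a multi-class scenario

We now check that the multi-class SNM of [3] generates regular traffic. Let $w>0$, and let the load be bounded.

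There are $K$ *popular* classes. Class $c$ has nominal lifetime $\ell_c\in(1-w,1+w)$ and is published at rate $C\pi_ca(t)$, where $\sum_c\pi_c=\sum_c\pi_c\ell_c=1$. Each class is of one of two types:

1. Its profile is supported on $[0,\ell_c]$ and is continuous and positive on $(0,\ell_c)$. Its volumes are at least $V_{\min}$. This includes the uniform and triangular profiles of [3].
2. Its profile is exponential with mean $\ell_c/\log V_{\min}$. Its volumes are Pareto, with minimum $V_{\min}$ and a fixed exponent $\beta>1$.

A *background* content receives a random number $N$ of requests, and is published at rate $Cb(t)/\Pr\{N\ge1\}$. Define
$$\kappa=\frac{\mathbb E[N\,\mathbb I_{\{\text{span}>\sigma\}}]}{\Pr\{N\ge1\}}.$$
If the background profile is supported on $[0,\sigma]$, then $\kappa=0$ for any volumes. If the background volumes are at most $v$, then $\kappa\le v$ for any profile, because $\mathbb E[N\,\mathbb I_{\{N\ge2\}}]=\mathbb E[V(1-e^{-V})]$.

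**Theorem 2.** *Let $\varepsilon\in(0,1)$. If $V_{\min}$ is sufficiently large, $\kappa$ is sufficiently small, and the load varies sufficiently slowly, then this traffic is regular with load $(a(t),b(t))$ for every $C$.*

*Proof.* Consider a popular content with nominal lifetime $\ell$, published at time $0$, and let $V_{\min}\to\infty$. For type 1, its intensity tends to infinity uniformly on compact subsets of $(0,\ell)$ and vanishes after $\ell$.

For type 2, write $V=V_{\min}Z$ and $\Lambda=(\log V_{\min})/\ell$. The intensity is $Z\Lambda e^{\Lambda(\ell-t)}$, which is at least $\Lambda$ on $[0,\ell]$. A request occurs after $\ell+y$ with probability at most $\mathbb E[Z]e^{-\Lambda y}$. So the last request exceeds $\ell$ by at most $\mathbb E[Z]/\Lambda$ in mean.

In both cases the largest gap between requests tends to $0$ in probability, and the span tends to $\ell$ in $L^1$. Therefore
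$$\mathbb E[(1+\text{span})\,\mathbb I_{\{\text{not long}\}}]\to0,\qquad \mathbb E[\text{span}\cdot\mathbb I_{\{\text{long}\}}]\to\ell. \tag{18}$$

Call a requested content *atypical* if it is popular but not long, or background but not short. Consider the publication times for which a given request pattern meets a fixed unit interval. They form a set of measure at most $1+\text{span}$, and also at most the number of requests. By (18) and the definition of $\kappa$, the mean number of atypical contents requested in a unit interval is an arbitrarily small fraction of $C$.

This proves (A3). It also bounds the contribution of atypical contents to (A1) and (A2), since a long content alive at $t$ is requested in $(t,t+1]$.

Suppose first that the load is constant. The mean number of typical short births in $I$ is then $Cb|I|(1-O(\kappa))$. Class $c$ contributes on average $C\pi_ca|I|\Pr\{\text{long}\}$ long births and $C\pi_ca\,\mathbb E[\text{span}\cdot\mathbb I_{\{\text{long}\}}]$ live long contents. So (A1) and (A2) follow from (18), with room to spare.

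For a varying load, $a$ and $b$ in these expressions are replaced by their averages over the age of the content, with respect to fixed probability distributions. The load is bounded. By dominated convergence, these averages approach $a(t)$ and $b(t)$, uniformly in $t$, as the variation per unit time tends to zero. ∎

Theorem 1 and Corollaries 1 and 2 therefore apply to the SNM. In Corollary 2 only the overall publication rate is varied, and the variation can be made as slow as Theorem 2 requires. The burst of Corollary 3 can be supplied by a Poisson stream of one-time contents.

## V. Conclusions

We have analysed large FIFO caches under shot-noise traffic made of densely requested contents with similar lifetimes and a short-lived background. When the lifetimes are nearly equal, every element of (2) describes a state that lasts for an exponentially long time, and the load selects among these states through exact thresholds.

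This has a direct consequence for dimensioning in that regime. A cache can sustain one fetch per content when $a+b<1$, but it returns there from every state only when $2a+b<1$. To recover from overload, FIFO needs room for the live popular contents twice.

Several questions remain open. Our proof requires a positive background rate and does not cover popular contents with power-law profiles. It gives no practical estimate of the volume at which hysteresis begins. It also does not identify which state dominates on time scales long enough for random transitions to occur.

## Appendix: Concentration of the traffic

Consider a time grid of mesh $\varepsilon$ on $[0,3e^{\eta C}]$. Take the counts in (A1)–(A3) at grid points and over grid intervals of length at most $1$. There are $O(\varepsilon^{-2}e^{\eta C})$ such counts. Each is a Poisson variable $X$ of mean $O(C)$, so
$$\Pr\{|X-\mathbb EX|>\varepsilon C\}\le2\exp\Big(-\frac{\varepsilon^2C^2}{2(\mathbb EX+\varepsilon C)}\Big)\le2e^{-c_0\varepsilon^2C}$$
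for some $c_0=c_0(\theta)>0$. Set $\eta=c_0\varepsilon^2/3$. For large $C$, a union bound shows that all these counts are within $\varepsilon C$ of their means with probability at least $1-e^{-\eta C}$.

Any interval of length at most $1$ consists of a grid interval, possibly empty, and parts of at most two cells. On the above event, each cell contains $O(\varepsilon)C$ births and requests from $O(\varepsilon)C$ irregular contents. This gives (A1) and (A3) for the actual counts, with error $O(\varepsilon)C$.

For (A2), let $A(t)$ be the number of long contents alive at $t$. If $t$ lies in a cell $(t',t'']$ containing $B$ long births, then $A(t'')-B\le A(t)\le A(t')+B$, and the estimate follows. The event depends only on the requests, and not on the initial state of the cache.
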